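\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{mathtools,amssymb,mathrsfs}
\usepackage[headings]{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\textsf{\upshape E}}
\renewcommand{\P}{\textsf{\upshape P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\gf}{\mathfrak{g}}
\newcommand{\nf}{\mathfrak{n}}
\newcommand{\lopt}{\widehat\lambda}
\newcommand{\xinf}{\underline{x}}
\newcommand{\sint}{\mathbin{\bullet}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
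\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp conditions for the integrability of local utility maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A strategy that maximizes local expected utility at every instant need not integrate the asset returns. \v{C}ern\'y and Ruf proved that finite cumulative local utility implies integrability if the local utility function has a negative second derivative at zero and reasonable asymptotic elasticity, in a locally uniform sense. Among the predictable local utility functions that are non-linear and have positive slope at zero, we determine exactly those for which this implication holds in all semimartingale markets, extensions of the probability space being allowed. The condition is that an explicit one-period defect be summable over time. For deterministic time-constant functions in this class, both hypotheses of \v{C}ern\'y and Ruf turn out to be necessary. In a fixed market, however, the elasticity condition is rarely needed. If a deterministic utility is recentred at the wealth levels where its second derivative exists and is negative, then the implication fails for at most two levels. Two exceptions can occur.
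\end{abstract}

\maketitle

\section{Introduction}
A candidate optimal portfolio is often found by solving a separate concave problem at each $(\omega,t)$. The outcome is a predictable process $\lopt$, which generates a wealth process only if it can be integrated against the return process $R$. This paper gives sharp conditions under which the optimal values of the pointwise problems guarantee such integrability.

The pointwise objective is the local expected utility $\gf(\lambda)$. It is the drift rate obtained when a concave function $g$ acts on the increments $\lambda\,\dd R$, measured against an activity process $A$. For a predictable maximizer $\lopt$ of $\gf$, we compare two statements.
\begin{enumerate}[(i)]
\item The cumulative local expected utility $\gf(\lopt)\sint A_T=\int_0^T\gf_t(\lopt_t)\dd A_t$ is finite.
\item The process $\lopt$ integrates $R$.
\end{enumerate}

Local utility goes back to Kallsen \cite{K99,K02}. For the logarithm, Karatzas and Kardaras \cite{KK} tie (ii) to the absence of unbounded profit with bounded risk. \v{C}ern\'y, Ruf, and Schweizer \cite{CRS} prove that (i) and (ii) are equivalent for monotone quadratic utility and instantaneously arbitrage-free returns with independent increments. The closest work, and the most general one known to us, is that of \v{C}ern\'y and Ruf \cite{CR}. Their Theorem~4.5 gives (i)$\implies$(ii) for deterministic time-constant $g$ with $g''(0)<0$ and reasonable asymptotic elasticity (RAE) in the sense of \cite{KS99,S01}. It also covers predictable $g$ for which certain auxiliary processes are locally bounded. Two particular functions $g$ show there that RAE cannot simply be deleted. This leaves open whether every failure of RAE is harmful, what the right condition is for predictable $g$, and what survives without RAE.

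We address all three questions. Let $g$ be predictable and non-linear, with $g'(0)>0$. We attach to $g$ explicit processes $\rho(C)$, $C>0$, which do not involve the market. Theorem~\ref{T:main} shows that (i)$\implies$(ii) holds for all semimartingales, on all extensions of the probability space, if and only if
\[
\sum_{0<t\leq T}\rho_t(C)<\infty\quad\text{for some }C=C(\omega),\quad\text{almost surely.}
\]
This is strictly weaker than the hypothesis in \cite{CR}, and it even permits RAE to fail at infinitely many times. The conclusion is also stronger, since optimality is not needed: every predictable $\lambda$ with $(\gf(\lambda/2)^++\gf(\lambda)^-)\sint A_T<\infty$ integrates $R$. For deterministic time-constant $g$, the condition holds exactly when $g''(0)<0$ and RAE holds (Corollary~\ref{C:det}).

Next we fix the market and drop RAE. Let $U$ be a deterministic utility function and let $g$ be proportional to $U(w+\cdot)-U(w)$, where $w$ is a wealth level with $U''(w)<0$. Theorem~\ref{T:wealth} shows that, whatever $U$ and $R$, the implication (i)$\implies$(ii) can fail for at most two such levels. In particular, the counterexamples in \cite[Examples~6.2 and~6.3]{CR} depend on the exact choice of the wealth level.

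Several ideas are borrowed. The use of $g(x)-xg'(x)$ together with the first-order condition comes from \cite{CR}. An inequality with a summable error, whose necessity is proved block by block, is familiar from Musielak--Orlicz spaces and superposition operators \cite{AZ,M}. Theorem~\ref{T:wealth} was suggested by Kramkov and Schachermayer \cite{KS03}, who replace asymptotic elasticity in the terminal wealth problem by finiteness of the dual value function.

Section~\ref{S:2} fixes notation. Section~\ref{S:3} introduces $\rho$ and proves the basic estimates. The characterisation is in Section~\ref{S:4} and the result without RAE is in Section~\ref{S:5}. Section~\ref{S:6} contains counterexamples. Two appendices deal with predictable times and with the construction of markets.

\section{Setup}\label{S:2}
The horizon $T$ is finite, and $(\Omega,\F,\mathbb F,\P)$ is complete and satisfies the usual conditions. An \emph{extension} is a space $\Omega\times\Omega'$ with a probability whose first marginal is $\P$ and with a filtration that satisfies the usual conditions, contains $\mathbb F$, and preserves $\mathbb F$-martingales. The original space counts as an extension of itself. Our terminology follows \cite{CR}.

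\subsection{Local utility functions}
\begin{definition}
A \emph{local utility function} is a predictable function $g:\R\to[-\infty,\infty)$ which, at each $(\omega,t)$, is upper semi-continuous, concave, and non-decreasing, and has an expansion $g(x)=g'(0)x+\frac12g''(0)x^2+o(x^2)$ at zero. It is \emph{non-degenerate} if $g'(0)>0$ and $g\neq g'(0)\id$ at each $(\omega,t)$.
\end{definition}
All local utility functions below are non-degenerate. This is automatic when $g''(0)<0$. Let $I=(\xinf,\infty)$ be the interior of $\dom g=\{g>-\infty\}$. Put $\chi=(-1)\vee\id\wedge1$ and, on $\dom g$,
\[
k=g'_-\id^+-g'_+\id^-,\qquad h=g-k.
\]
Concavity and upper semi-continuity give, for $x\in\dom g$ and $s\uparrow1$,
\begin{equation}\label{eq:inner}
g(sx)\to g(x),\qquad k(sx)\to k(x),\qquad \frac{g(x)-g(sx)}{1-s}\downarrow k(x).
\end{equation}
The function $h$ is non-negative, and it is non-decreasing in $|x|$ on each side of zero. By \cite[Lemma~B.2]{CR}, $k(x)=g'(0)x+g''(0)x^2+o(x^2)$, so that $h(x)=-\frac12g''(0)x^2+o(x^2)$. Hence, at each $(\omega,t)$,
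\begin{equation}\label{eq:hlower}
g''(0)<0\quad\iff\quad h\geq c\chi^2\text{ for some }c>0.
\end{equation}

Reasonable asymptotic elasticity consists of the two conditions
\[
(\mathrm{RAE}_-)\quad \xinf>-\infty\ \text{ or }\ \liminf_{x\downarrow-\infty}\frac{k(x)}{g(x)}>1;
\qquad\qquad
(\mathrm{RAE}_+)\quad \limsup_{x\uparrow\infty}\frac{k(x)}{g(x)}<1.
\]
Since $k/g=1-h/g$, the condition at an infinite end of $I$ says that $|g|=O(h)$ at that end or, equivalently, that $|k|=O(h)$.

\subsection{Characteristics and drift rates}
Let $R$ be an $\R^d$-valued semimartingale. Let $(b^{\tr\circ R},c^R,F^R)$ be a good version of its differential characteristics, relative to a predictable non-decreasing process $A$ with $A_0=0$ and the truncation $\tr(x)=(x_i\ind{|x_i|\leq1})_{i\leq d}$; see \cite[II.2.9]{JS}. For $\lambda\in\R^d$ and a scalar Borel function $\xi$ with an expansion $\xi(x)=\xi'(0)x+\frac12\xi''(0)x^2+o(x^2)$, put
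\begin{equation}\label{eq:drift}
b^\xi(\lambda)=\xi'(0)\lambda b^{\tr\circ R}+\frac12\xi''(0)\lambda c^R\lambda^\top+\int\bigl(\xi(\lambda x)-\xi'(0)\lambda\tr(x)\bigr)F^R(\dd x).
\end{equation}
We say that $b^\xi(\lambda)$ \emph{exists} if the integral converges absolutely. This depends only on the large values of $|\xi(\lambda x)|$, and it always holds for bounded $\xi$. The map $\xi\mapsto b^\xi(\lambda)$ is linear. It is also monotone, because $\xi\geq0$ near zero forces $\xi'(0)=0$ and $\xi''(0)\geq0$. On $\{\Delta A>0\}$, \cite[II.2.9]{JS} gives
\begin{equation}\label{eq:jump}
b^\xi(\lambda)=\int\xi(\lambda x)F^R(\dd x),\qquad F^R(\R^d)\Delta A\leq1.
\end{equation}
For $\sigma=\pm1$ let $f_\sigma=\chi^2+\sigma\chi$, which takes values in $[-\frac14,2]$, and define
\[
\nf(\lambda)=b^{\chi^2}(\lambda)+|b^\chi(\lambda)|=\max_{\sigma=\pm1}b^{f_\sigma}(\lambda).
\]
\begin{proposition}[{\cite[Proposition~4.2]{CR}, after \cite[III.6.30]{JS} and \cite{CRS}}]\label{P:int}
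A predictable process $\lambda$ integrates $R$ if and only if $\nf(\lambda)\sint A_T<\infty$ almost surely.
\end{proposition}
The cited statement has $\id\ind{|\id|\leq1}$ in place of $\chi$ in the term $b^\chi$. The two functions differ by at most $\chi^2$, so the criteria agree.

\subsection{Local expected utility}
Set $\gf(\lambda)=b^g(\lambda)$ when this exists. Otherwise, set $\gf(\lambda)=-\infty$ if the negative part of the integrand in \eqref{eq:drift} has infinite integral, and $\gf(\lambda)=\infty$ if only the positive part does. Then $\gf$ is predictable and concave, with $\gf(0)=0$. A \emph{local optimizer} is a predictable process that maximizes $\gf$, $(\P\times A)$-almost everywhere. Statements (i) and (ii) keep their meaning from the introduction, with finiteness understood almost surely. Existence of local optimizers is treated in \cite[Proposition~3.1]{CR} and is not our subject.

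Instantaneous absence of arbitrage (INA) is defined in \cite[Definition~2.5]{CR}. Our positive results do not use it. For the counterexamples, it is enough to know that a real-valued sum of jumps at predictable times is INA if each conditional jump law equals $\delta_0$ or charges both open half-lines.

\section{The defect of a local utility function}\label{S:3}
\begin{definition}
For $C>0$, the \emph{defect} of $g$ is the process
\begin{equation}\label{eq:rho}
\rho(C)=\max_{\sigma=\pm1}\ \inf_{m\geq0}\ \sup_{x\in I}\ \bigl\{f_\sigma(x)-Cg(x)+Cmk(x)\bigr\}.
\end{equation}
We also define the $(0,\infty]$-valued process
\begin{equation}\label{eq:kappa}
\kappa=\frac1{g'(0)}\vee\sup_{x\in I\setminus\{0\}}\frac{\chi^2(x)+|\chi(x)-k(x)/g'(0)|}{h(x)}.
\end{equation}
\end{definition}

\begin{lemma}\label{L:rho}
The defect has the following properties.
\begin{enumerate}[(1)]
\item $\rho(C)$ is predictable, takes values in $[0,2]$, is non-increasing in $C$, and is at least $2-Cg(1)$.
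\item If $\rho(C)<1$, then for each $\sigma$ there is $m\in[0,3]$ such that
\begin{equation}\label{eq:dual}
f_\sigma\leq C(g-mk)+\rho(C)\qquad\text{wherever $g$ and $k$ are finite.}
\end{equation}
\item $\rho(C)=0$ if and only if $\kappa\leq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Phi_\sigma(m)$ for the supremum in \eqref{eq:rho}. It is convex and lower semi-continuous in $m$.

(1) Taking $x=0$ gives $\Phi_\sigma\geq0$, and $h\geq0$ gives $\Phi_\sigma(1)\leq2$. Taking $x=1$ gives $\Phi_1\geq2-Cg(1)$. By \eqref{eq:inner}, the supremum may be restricted to rational $x$. The infimum may be restricted to rational $m$, because $\Phi_\sigma$ is convex and finite at $1$. So $\rho(C)$ is predictable. For $C'>C$ and $m'=(Cm+C'-C)/C'$, we have $C'(g-m'k)=C(g-mk)+(C'-C)h$, which gives monotonicity.

(2) By (1), $Cg'(0)\geq Cg(1)>1$. For $x<0$ we have $k(x)\leq g'(0)x$, and therefore
\[
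C(g-3k)(x)=Ch(x)+2C|k(x)|\geq2|x|\geq f_\sigma(x).
\]
Thus $\Phi_\sigma(3)$ equals the supremum over $x\geq0$, where $k\geq0$. It follows that $\Phi_\sigma(m)\geq\Phi_\sigma(3)$ for $m>3$, so $\Phi_\sigma$ attains its infimum in $[0,3]$. This proves \eqref{eq:dual} on $I$, and \eqref{eq:inner} covers the point $\xinf$.

(3) Suppose $\rho(C)=0$. Both sides of \eqref{eq:dual} vanish at zero, so their derivatives agree there. This means $\sigma=C(1-m)g'(0)$. For $\sigma=1$, the constraint $m\geq0$ gives $Cg'(0)\geq1$. Moreover, \eqref{eq:dual} becomes $\chi^2+\sigma(\chi-k/g'(0))\leq Ch$. Hence $\kappa\leq C$. Conversely, if $\kappa\leq C$, then $m=1-\sigma/(Cg'(0))$ is non-negative and $\Phi_\sigma(m)=0$.
\end{proof}

The defect controls $\nf$ in every market. Below, an uncountable sum of non-negative terms is the supremum of its finite subsums.

\begin{proposition}\label{P:est}
Let $\lambda$ be predictable and $C>0$. Then, almost surely,
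\begin{equation}\label{eq:est}
\nf(\lambda/2)\sint A_T\leq4C\bigl(\gf(\lambda/2)^++\gf(\lambda)^-\bigr)\sint A_T+2\sum_{0<t\leq T}\rho_t(C).
\end{equation}
Furthermore, every local optimizer satisfies
\begin{equation}\label{eq:best}
\nf(\lopt)\leq\kappa\,\gf(\lopt)\qquad(\P\times A)\text{-almost everywhere on }\{\kappa<\infty\}.
\end{equation}
\end{proposition}
\begin{proof}
First fix $(\omega,t)$ such that either $\rho(C)=0$, or $0<\rho(C)<1$ and $\Delta A>0$. Put $\varepsilon=0$ in the first case and $\varepsilon=\rho(C)/\Delta A$ in the second. Take $\zeta\in\R^d$ and let $\phi(s)=\gf(s\zeta)$. Suppose that $\phi(1)$ is finite. Then $\phi$ is finite on $[0,1]$, because $|g(s\id)|\leq|g|$ for such $s$. Suppose also that $\phi'_-(1)>-\infty$.

Apply \eqref{eq:inner} and monotone convergence to the integral in $(\phi(1)-\phi(s))/(1-s)$. Since $k'(0)=g'(0)$ and $k''(0)=2g''(0)$, we find that $b^k(\zeta)$ exists and equals $\phi'_-(1)$. In particular, $g(\zeta x)$ and $k(\zeta x)$ are finite for $F^R$-almost all $x$. Now take drift rates in \eqref{eq:dual}, using monotonicity in the first case and \eqref{eq:jump} in the second. This gives
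\begin{equation}\label{eq:point}
\nf(\zeta)\leq C\phi(1)+3C\bigl(\phi'_-(1)\bigr)^-+\varepsilon.
\end{equation}
If $\zeta$ maximizes $\gf$ and $\gf(\zeta)<\infty$, then $\phi'_-(1)\geq0$. The choice $C=\kappa$ now proves \eqref{eq:best}.

Next let $\zeta=\lambda/2$ and suppose that $\ell=\gf(\lambda/2)^++\gf(\lambda)^-$ is finite. Since $g\leq2g(\id/2)$, both $\phi(1)$ and $\phi(2)$ are finite. Concavity gives $\phi'_-(1)\geq\phi(2)-\phi(1)\geq-\ell$. So \eqref{eq:point} yields $\nf(\lambda/2)\leq4C\ell+\varepsilon$, a bound that is trivial for $\ell=\infty$.

Finally, fix $\omega$ for which the sum in \eqref{eq:est} is finite. Two kinds of times remain. Those with $\rho(C)>0$ and $\Delta A=0$ form a countable, hence $\dd A$-null, set. At those with $\rho(C)\geq1$ and $\Delta A>0$, \eqref{eq:jump} gives $\nf(\lambda/2)\Delta A\leq2\leq2\rho(C)$. Integration against $A$ proves \eqref{eq:est}.
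\end{proof}

We now show that one-period markets realise the defect. For the rest of this section, $(\omega,t)$ is fixed. For a finitely supported probability $\pi$ on $\dom g$, put
\[
u(\pi)=\int g\,\dd\pi,\qquad v(\pi)=\max_{\sigma=\pm1}\int f_\sigma\,\dd\pi\in[0,2].
\]
Call $\pi$ \emph{calibrated} if $\pi=\delta_0$, or if $\pi$ has at most five atoms, charges both open half-lines, and $s=1$ is the smallest maximizer of $s\mapsto\int g(sx)\pi(\dd x)$ on $\R$. A calibrated law satisfies $u(\pi)\geq0$.

\begin{lemma}\label{L:calib}
Let $\pi^0$ be a probability on $I$ with at most two atoms and $\int k\,\dd\pi^0\geq0$. For each $\varepsilon\in(0,1)$ there is a calibrated law $\pi\geq(1-\varepsilon)\pi^0$ with
\[
(1-\varepsilon)\int h\,\dd\pi^0\leq u(\pi)\leq u(\pi^0)+\varepsilon.
\]
\end{lemma}
\begin{proof}
Let $\Gamma=\{(x,y):x\text{ maximizes }g-y\id\}$, the graph of the superdifferential of $g$. On $\Gamma$ we have $g(x)-xy\geq0$. We need three points of $\Gamma$:
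\begin{itemize}
\item $(x_1,y_1)$ with $x_1>0$ and $y_1>0$;
\item $(x_2,y_2)$ such that $(sx_2,y_2)\notin\Gamma$ for all $s<1$;
\item $(x_3,y_3)$ with $x_3<0$ and $-x_3y_3$ as large as we please.
\end{itemize}
The first exists because $g'(0)>0$. If $\xinf=-\infty$, then non-degeneracy provides a supergradient $y_2\neq g'(0)$ at some point, and we may let $x_3\downarrow-\infty$ with $y_3\geq g'(0)$. If $\xinf>-\infty$, then for each $y>g'(0)$ the function $g-y\id$ attains its maximum in $[\xinf,0)$, and the maximizers do not increase with $y$. We may then take any $y_2>g'(0)$ and let $y_3\uparrow\infty$. In both cases, the maximizers of $g-y_2\id$ form a non-empty closed interval that excludes zero. Let $x_2$ be its point nearest to zero.

Lift $\pi^0$ to $\Gamma$ by pairing each atom $x$ with the supergradient $y$ for which $xy=k(x)$. Choose $p_1,p_2>0$ such that $p_1+p_2\leq\varepsilon/2$, $p_1g(x_1)+p_2g(x_2)\leq\varepsilon$, and
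\[
q=\int k\,\dd\pi^0+p_1x_1y_1+p_2x_2y_2>0.
\]
Then choose the third point so that $p_3=q/|x_3y_3|\leq\varepsilon/2$. Add mass $p_i$ at $(x_i,y_i)$, $i=1,2,3$, to the lifted measure and normalise. The result is the law of a $\Gamma$-valued pair $(X,Y)$ with $\E[XY]=0$. Let $\pi$ be the law of $X$. Then $\pi\geq\pi^0/(1+\varepsilon)$, and
\[
\E[g(sX)]\leq\E[g(X)+(s-1)XY]=\E[g(X)],\qquad s\in\R.
\]
The atom $(x_2,y_2)$ makes this inequality strict for $s<1$. Hence $\pi$ is calibrated. The lower bound on $u(\pi)$ follows from $u(\pi)=\E[g(X)-XY]$. For the upper bound, use $g(x_3)\leq0$ to get $u(\pi)\leq(1+p_1+p_2+p_3)u(\pi)\leq u(\pi^0)+\varepsilon$.
\end{proof}

\begin{proposition}\label{P:dual}
For every $C>0$, one has $\rho(C)=\sup\{v(\pi)-Cu(\pi):\pi\text{ calibrated}\}$.
\end{proposition}
\begin{proof}
A calibrated law satisfies $\int k\,\dd\pi\geq0$ by \eqref{eq:inner}. Hence $\int(f_\sigma-Cg)\dd\pi\leq\Phi_\sigma(m)$ for all $m\geq0$, which proves ``$\geq$''.

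For the converse, fix $\sigma$ and write $f=f_\sigma-Cg$. Let $r$ be the supremum of $\int f\,\dd\pi^0$ over the laws $\pi^0$ in Lemma~\ref{L:calib}. Since $\delta_0$ is such a law and $g\geq k$, we have $0\leq r\leq2$. Point masses show that $f\leq r$ on $[0,\infty)$.

Let $x<0<z$ be points of $I$ with $k(z)>0$. Such $z$ exist, and $k(x)<0$, because $g'(0)>0$. The law on $\{x,z\}$ that gives $k$ zero mean shows that
\[
\frac{f(x)-r}{|k(x)|}\leq\frac{r-f(z)}{k(z)}.
\]
Let $\mu\in[0,\infty)$ be the infimum of the right-hand side over $z$. Then $f+\mu k\leq r$ on $I$, that is, $\Phi_\sigma(\mu/C)\leq r$. Finally, the law $\pi$ in Lemma~\ref{L:calib} satisfies $v(\pi)-Cu(\pi)\geq\int f\,\dd\pi^0-(3+C)\varepsilon$. As $\varepsilon$, $\pi^0$, and $\sigma$ are arbitrary, this proves ``$\leq$''.
\end{proof}

In particular, for each $C<\kappa$ some calibrated law has $v>Cu$. So $\kappa$ is the best possible constant in \eqref{eq:best}, even among one-period markets.

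\section{Integrability of the local optimizer}\label{S:4}
We first recall the integrability statement that is to be sharpened.

\begin{theorem}[{\cite[Theorem~4.5]{CR}}]\label{T:CR}
Let $g''(0)<0$, let $R$ be INA, and let $\gf<\infty$. Assume that predictable processes $\alpha,\beta>0$ and $\gamma,\delta\geq1$ satisfy $-2\alpha\in\dom g$ and
\[
\beta\id^2\leq h\ \text{ and }\ g'(0)\id-g\leq\gamma h\quad\text{on }\{|\id|\leq\alpha\},\qquad |g|\leq\delta h\quad\text{on }\{|\id|>\alpha\},
\]
with $1/\alpha$, $1/\beta$, and $(\gamma+\delta)/g'(0)$ locally bounded. Then \textup{(i)} implies \textup{(ii)}. For deterministic time-constant $g$, RAE can replace the assumption on $\alpha,\beta,\gamma,\delta$.
\end{theorem}

Here is our main result. We prove it after discussing its consequences.

\begin{theorem}\label{T:main}
For a non-degenerate local utility function $g$, the following are equivalent.
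\begin{enumerate}[(a)]
\item For almost every $\omega$ there is $C\in\N$ such that $\sum_{0<t\leq T}\rho_t(C)<\infty$.
\item For every semimartingale $R$, of any dimension and on any extension, every predictable $\lambda$ with
\begin{equation}\label{eq:two}
\bigl(\gf(\lambda/2)^++\gf(\lambda)^-\bigr)\sint A_T<\infty
\end{equation}
integrates $R$.
\item For every such $R$ and every local optimizer, \textup{(i)} implies \textup{(ii)}.
\end{enumerate}
If these conditions fail, then some extension carries a real-valued INA semimartingale $R$, of total variation at most $1$ and with $\gf<\infty$, such that a local optimizer $\lopt$ exists, $\gf(\lopt)\sint A_T\leq3$, and no local optimizer integrates $R$.
\end{theorem}

\begin{remark}\label{R:compare}
By Lemma~\ref{L:rho}(3), condition (a) holds if $\kappa$ has bounded paths on $(0,T]$. In turn, (a) implies that, almost surely, $\{t:\kappa_t>C\}$ is countable for some $C$.

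The hypotheses of Theorem~\ref{T:CR} make $\kappa$ locally bounded. Indeed, on $\{|\id|\leq\alpha\}$, both $\chi^2$ and $|\chi-\id|$ are at most $h/\beta$, while $0\leq g'(0)\id-k\leq(1+\gamma)h$. On $\{|\id|>\alpha\}$, one has $h\geq\beta\alpha^2$ and $|k|\leq(1+\delta)h$. Hence
\[
\kappa\leq\frac{2}{\beta(1\wedge\alpha^2)}+\frac{\gamma+\delta}{g'(0)}.
\]

Condition \eqref{eq:two} covers more than local optimizers. It holds for a predictable maximizer of $\gf$ over constraint sets that are star-shaped about zero, provided the constrained cumulative utility is finite. If a local optimizer satisfies (i), then \eqref{eq:two} also holds for every predictable $\lambda$ with $\gf(\lambda)\geq0$.
\end{remark}

\begin{corollary}\label{C:det}
Let $g$ be non-degenerate, deterministic, and time-constant.
\begin{enumerate}[(1)]
\item The implication \textup{(i)}$\implies$\textup{(ii)} holds for all $R$ and all local optimizers if and only if $g''(0)<0$ and $g$ satisfies RAE.
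\item The equivalence \textup{(i)}$\iff$\textup{(ii)} holds for all $R$ and all local optimizers if and only if, in addition, $g$ is bounded above.
\end{enumerate}
Both statements remain true if $R$ ranges only over real-valued INA semimartingales with independent increments and $\gf<\infty$.
\end{corollary}
\begin{proof}
(1) By Remark~\ref{R:compare}, condition (a) now means $\kappa<\infty$. Suppose $\kappa<\infty$. Then $\chi^2\leq\kappa h$, so $g''(0)\leq-2/\kappa$. For $|x|\geq1$, the numerator in \eqref{eq:kappa} is at least $|k(x)|/g'(0)$, and RAE follows.

Conversely, suppose that $g''(0)<0$ and RAE holds. The numerator in \eqref{eq:kappa} is $O(x^2)$ at zero. By \eqref{eq:hlower}, the ratio is therefore bounded away from the ends of $I$, and it remains to check that $|k|=O(h)$ at both ends. At an infinite end this is RAE. If $\xinf>-\infty$ and $x\in(\xinf,0)$, then concavity gives $g(x/2)\leq g(x)-k(x)/2=h(x)+k(x)/2$. Thus $|k(x)|\leq2h(x)+2|g(\xinf/2)|$, which suffices by \eqref{eq:hlower}.

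Theorem~\ref{T:main} now gives (1). Its proof shows that the counterexample can be taken with independent increments.

(2) If $g$ is bounded above, then $g\leq g'(0)\chi+g(\infty)\chi^2$. So (ii) implies (i) by Proposition~\ref{P:int}, as in \cite[Corollary~4.3]{CR}. Suppose instead that $g$ is unbounded above and satisfies RAE. Then there are $x_j>0$ with $h(x_j)\geq2^{j+1}$, $j\geq1$. Apply Lemma~\ref{L:calib} with $\pi^0=2^{-j}\delta_{x_j}+(1-2^{-j})\delta_0$ and $\varepsilon=2^{-j}$. This gives calibrated laws with $u(\pi_j)\geq1$ and $v(\pi_j)\leq2\pi_j(\R\setminus\{0\})\leq2^{2-j}$. Lemma~\ref{L:market}, used with deterministic times, yields a local optimizer that satisfies (ii) but not (i).
\end{proof}

The next family is treated in \cite[Corollary~4.6]{CR} under the assumption that $\zeta$ and $1/(\eta\zeta^2)$ are locally bounded.

\begin{corollary}\label{C:scale}
Let $g=\eta\widetilde g(\zeta\id)$, where $\eta,\zeta>0$ are predictable and $\widetilde g$ is a deterministic time-constant local utility function with $\widetilde g''(0)<0$ and RAE. The conditions of Theorem~\ref{T:main} hold if
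\[
B=\frac1{|g''(0)|}+\frac1{g(1)}
\]
almost surely has bounded paths on $(0,T]$. If $\eta$ and $\zeta$ are left-continuous, this is also necessary.
\end{corollary}
For instance, $g=1-\e^{-\zeta\id}$ only requires $\zeta$ to stay away from zero. No upper bound on $\zeta$ is needed.
\begin{proof}
We show that $B\leq\kappa\leq KB$ for a constant $K$. Both assertions then follow from Remark~\ref{R:compare}, since for left-continuous $B$ the set $\{t\in(0,T]:B_t>C\}$ is empty or uncountable.

The previous proof gives $\kappa\geq2/|g''(0)|$, and Lemma~\ref{L:rho} gives $\kappa\geq2/g(1)$. Hence $\kappa\geq B$. For the upper bound, we may assume $\widetilde g'(0)=1$. Mark the quantities belonging to $\widetilde g$ by a tilde, and recall that $\widetilde\kappa<\infty$. With $z=\zeta x$, the ratio in \eqref{eq:kappa} equals $N_\zeta(z)/(\eta\widetilde h(z))$, where
\[
N_\zeta(z)=\chi^2(z/\zeta)+\bigl|\chi(z/\zeta)-\widetilde k(z)/\zeta\bigr|,\qquad N_1\leq\widetilde\kappa\,\widetilde h.
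\]
If $\zeta\leq1$, then $\chi^2(z/\zeta)$ and $|\chi(z/\zeta)-\chi(z)/\zeta|$ are both at most $\chi^2(z)/\zeta^2$, so $N_\zeta\leq2N_1/\zeta^2$. If $\zeta>1$ and $|z|\leq1$, then $N_\zeta\leq N_1/\zeta\leq N_1/\widetilde g(\zeta)$. If $\zeta>1$ and $|z|>1$, then $|\widetilde k(z)|\leq N_1(z)$, and concavity and monotonicity give $|\chi(z/\zeta)|\leq|\widetilde g(z)|/\widetilde g(\zeta)$. Therefore
\[
N_\zeta(z)\leq\frac{2|\widetilde g(z)|+|\widetilde k(z)|}{\widetilde g(\zeta)}\leq\frac{(2+3\widetilde\kappa)\widetilde h(z)}{\widetilde g(\zeta)}.
\]
Since $g''(0)=\eta\zeta^2\widetilde g''(0)$ and $g'(0)\geq g(1)=\eta\widetilde g(\zeta)$, the upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Condition (a) is unaffected by passing to an extension. If (a) and \eqref{eq:two} hold, then \eqref{eq:est}, applied for all $C\in\N$, gives $\nf(\lambda/2)\sint A_T<\infty$ almost surely. By Proposition~\ref{P:int}, $\lambda/2$ integrates $R$, and so does $\lambda$. Thus (a) implies (b). A local optimizer satisfies $\gf(\lopt/2)^++\gf(\lopt)^-\leq\gf(\lopt)$, so (b) implies (c). It remains to construct the stated counterexample when (a) fails.

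\emph{Step 1: times.} Lemma~\ref{L:times} gives predictable times $\tau_j$ with disjoint graphs such that, almost surely,
\[
\sum_j\rho_{\tau_j}(2^n)=\sum_{0<t\leq T}\rho_t(2^n),\qquad n\geq1,
\]
with $\rho_\infty=0$. Since $\rho$ is non-increasing in $C$, the event $\Omega_0$ on which all these sums are infinite has positive probability. All summands are finite. We can therefore split $\N$ into consecutive finite deterministic blocks $J_1,J_2,\ldots$ with
\begin{equation}\label{eq:blocks}
\P\Bigl[\Omega_0\cap\Bigl\{\sum_{j\in J_n}\rho_{\tau_j}(2^n)<2\Bigr\}\Bigr]\leq2^{-n}.
\end{equation}

\emph{Step 2: laws.} Let $j\in J_n$. On $\{\tau_j\leq T\}$, Proposition~\ref{P:dual} provides a law $\pi_j'$, calibrated for $g_{\tau_j}$, with
\begin{equation}\label{eq:choice}
v(\pi_j')-2^nu(\pi_j')\geq\tfrac12\rho_{\tau_j}(2^n).
\end{equation}
If the right-hand side vanishes, $\delta_0$ will do. On $\{\tau_j=\infty\}$, take $\pi_j'=\delta_0$ and $u(\pi_j')=0$. By concavity, calibration can be tested at rational values of $s$. Hence the admissible atoms and weights form an $\F_{\tau_j-}\otimes\mathscr B(\R^{10})$-measurable set with non-empty sections. Since $\F_{\tau_j-}$ is complete, Aumann's selection theorem \cite[Theorem~6.9.13]{B} lets us choose them $\F_{\tau_j-}$-measurably.

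\emph{Step 3: stopping within each block.} For $j\in J_n$, put $\pi_j=\pi_j'$ on the event
\[
\Bigl\{\sum_{i\in J_n}v(\pi_i')\ind{\tau_i<\tau_j}<1\Bigr\}\in\F_{\tau_j-},
\]
and $\pi_j=\delta_0$ elsewhere. In other words, we keep the laws of a block in chronological order until the running sum of $v$ first reaches $1$. Since $v\leq2$,
\[
1\wedge\sum_{j\in J_n}v(\pi_j')\leq\sum_{j\in J_n}v(\pi_j)\leq3.
\]
By \eqref{eq:choice}, $u(\pi_j)\leq2^{-n}v(\pi_j)$ for $j\in J_n$, and so $\sum_ju(\pi_j)\leq3$. Also by \eqref{eq:choice}, $v(\pi_j')\geq\rho_{\tau_j}(2^n)/2$. Together with \eqref{eq:blocks} and the Borel--Cantelli lemma, this shows that almost surely on $\Omega_0$, all but finitely many blocks contribute at least $1$ to $\sum_jv(\pi_j)$. This sum is thus infinite with positive probability. Lemma~\ref{L:market} and Proposition~\ref{P:int} now give the required market.

If $g$ is deterministic and time-constant, we may take $\tau_j=T(1-2^{-j})$ and deterministic laws. Then $R$ has independent increments.
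\end{proof}

\begin{remark}
If $g$ is deterministic, time-constant, and strictly increasing on $\dom g$, then the counterexample can be chosen to admit an equivalent martingale measure. To see this, let $(X_j,Y_j)$ be the pair behind $\pi_j$ in Lemma~\ref{L:calib}, with $Y_j=g'(0)$ if $\pi_j=\delta_0$. Replacing $Y_j$ by $\E[Y_j|X_j]$, we may assume that $Y_j$ is a positive function of $X_j$. Write $a=g'(0)$. Since $g(x)\geq ax-Mx^2$ near zero for some $M$, there are $c,c'>0$ with
\[
\sup(g-y\id)\geq c\bigl(|y-a|^2\wedge|y-a|\bigr)\geq c'\bigl(\sqrt{y/a}-1\bigr)^2,\qquad y>0.
\]
Hence $c'\sum_j\|\sqrt{Y_j/a}-1\|_2^2\leq\sum_j\E[g(X_j)-X_jY_j]\leq3$. For $Z_j=Y_j/\E[Y_j]$, the triangle inequality gives $\|\sqrt{Z_j}-1\|_2\leq2\|\sqrt{Y_j/a}-1\|_2$. By Kakutani's theorem \cite{Ka}, $\prod_jZ_j$ is the density of an equivalent probability. Under it the jumps of $R$ are independent and centred, so the bounded process $R$ is a martingale.
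\end{remark}

\section{Integrability without asymptotic elasticity}\label{S:5}
Corollary~\ref{C:det} fixes the utility and lets the market vary. We now fix an arbitrary semimartingale $R$ and vary the wealth level at which utility is measured.

Let $U:\R\to[-\infty,\infty)$ be deterministic, concave, non-decreasing, and upper semi-continuous. Let $W$ be the set of interior points $w$ of $\dom U$ at which $U$ has a second-order expansion with $U''(w)<0$. Then $U'$ is positive and strictly decreasing on $W$. For $w\in W$, define the local utility function
\[
g_w=\frac{U(w+\id)-U(w)}{U'(w)}.
\]
The normalisation affects neither (i) nor (ii). Write $\gf_w$ and $h_w$ for the associated functions. The process $G_w=\sup_\lambda\gf_w(\lambda)\geq0$ has a predictable version, by the proof of \cite[Lemma~A.1]{CR}. Put
\[
S=\{w\in W:G_w\sint A_T<\infty\text{ almost surely}\}.
\]
A local optimizer for $g_w$ satisfies (i) precisely when $w\in S$.

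\begin{theorem}\label{T:wealth}
For every $U$ and $R$ as above, the following statements hold.
\begin{enumerate}[(1)]
\item If $w\in W$ lies between two points of $S$, then $w\in S$.
\item Let $w\in S$ and assume both of the following:
\begin{itemize}
\item $S$ contains a point $w_1<w$, or $g_w$ satisfies $(\mathrm{RAE}_-)$;
\item $S$ contains a point $w_2>w$, or $g_w$ satisfies $(\mathrm{RAE}_+)$.
\end{itemize}
Then every predictable $\lambda$ with $\gf_w(\lambda)^-\sint A_T<\infty$ integrates $R$.
\end{enumerate}
In particular, \textup{(i)} implies \textup{(ii)} for every $w\in W$ with at most two exceptions, namely the smallest and the largest element of $S$, if these exist.
\end{theorem}

The proof rests on the observation that a change of wealth level reweights the tails of the local utility function relative to its central part.

\begin{lemma}\label{L:shift}
Let $w,w'\in W$ and $r=U'(w)/U'(w')$. Let $J$ be a compact interval in the interior of $\dom g_w$ that has $0$ and $w'-w$ as interior points. Let $\xi(x)$ be the value of $g_w$ at the point of $J$ nearest to $x$, and put $\theta=g_w-\xi$. Then there is $s\in(0,1)$ such that
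\[
\xi+r\theta\leq s^{-1}g_{w'}(s\id)\qquad\text{on }\dom g_w.
\]
\end{lemma}
\begin{proof}
Concavity and $g_w''(0)<0$ give $c>0$ with $g_w(x)\leq x-cx^2$ on $J$. There is also $M>0$ such that $s^{-1}g_{w'}(sx)\geq x-Msx^2$ on $J$ for all small $s>0$. Fix such an $s$ with $Ms\leq c$ and $w'-w\in(1-s)J$. The inequality then holds on $J$, where $\theta=0$.

For $x\in\dom g_w\setminus J$, let $j$ be the nearest endpoint of $J$. We have $w'+sz\leq w+z$ for $z$ to the right of $J$, and $w'+sz\geq w+z$ for $z$ to the left of $J$. Since $U'_+$ is non-increasing, in both cases
\[
r\theta(x)=\int_j^x\frac{U'_+(w+z)}{U'(w')}\dd z\leq\int_j^x\frac{U'_+(w'+sz)}{U'(w')}\dd z=\frac{g_{w'}(sx)-g_{w'}(sj)}{s}.
\]
Adding the inequality at $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:wealth}]
Fix $w\in W$, and fix points $w_1<w$ and $w_2>w$ of $S$ whenever they exist. The index $i$ runs over those that do. Choose one interval $J$ as in Lemma~\ref{L:shift}, with $0$ and each $w_i-w$ in its interior. Let $r_i$ and $s_i$ be the constants for $w'=w_i$, and note that $0<r_1<1<r_2$. The function $\xi$ is bounded. The function $\theta$ vanishes on $J$, is non-negative to its right, and is non-positive to its left.

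Suppose that $G_{w_i}<\infty$ and $\gf_w(\lambda)>-\infty$ at some $(\omega,t)$. Then $\int\theta^-(\lambda x)F^R(\dd x)<\infty$. By Lemma~\ref{L:shift}, $\gf_{w_i}(s_i\lambda)$ exceeds $-\infty$ and is therefore finite. The same lemma then gives $\int\theta^+(\lambda x)F^R(\dd x)<\infty$. So $b^\theta(\lambda)$ exists, and monotonicity of drift rates yields
\begin{equation}\label{eq:shift}
\gf_w(\lambda)+(r_i-1)b^\theta(\lambda)\leq G_{w_i}/s_i.
\end{equation}

(1) One of the two terms $(r_i-1)b^\theta(\lambda)$ is non-negative. Hence $G_w\leq G_{w_1}/s_1+G_{w_2}/s_2$, and $w\in S$.

(2) Put $H=G_w+\gf_w(\lambda)^-+\sum_iG_{w_i}$, so that $H\sint A_T<\infty$. We work on $\{H<\infty\}$, where $|\gf_w(\lambda)|\leq H$ and $b^\theta(\lambda)$ exists. Below, $K$ is a deterministic constant that may change from line to line. Let $D=2g_w(\id/2)-g_w$. Concavity gives $D\geq h_w(\id/2)$, so $\chi^2\leq KD$ by \eqref{eq:hlower}. Consequently,
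\begin{equation}\label{eq:D}
b^D(\lambda)=2\gf_w(\lambda/2)-\gf_w(\lambda)\leq2H,\qquad b^{\chi^2}(\lambda)\leq KH.
\end{equation}

We claim that $|b^\theta(\lambda)|\leq KH$. If $w_2$ exists, then \eqref{eq:shift} gives $b^\theta(\lambda)\leq KH$. Otherwise $(\mathrm{RAE}_+)$ holds. With \eqref{eq:hlower}, it gives $|g_w(\id/2)|\leq Kh_w(\id/2)\leq KD$ to the right of $J$. Since
\[
|\theta|\leq|g_w|\leq D+2|g_w(\id/2)|,
\]
we obtain $\theta\leq KD$ on $\dom g_w$, and again $b^\theta(\lambda)\leq KH$ by \eqref{eq:D}. The bound $b^\theta(\lambda)\geq-KH$ follows in the same way, from \eqref{eq:shift} with $i=1$ or from $(\mathrm{RAE}_-)$. If $\dom g_w$ is bounded below, the estimate $|g_w(\id/2)|\leq Kh_w(\id/2)$ to the left of $J$ holds because $g_w(\id/2)$ is bounded on the negative part of $\dom g_w$.

It follows that $|b^\xi(\lambda)|=|\gf_w(\lambda)-b^\theta(\lambda)|\leq KH$. The function $\xi-\chi$ is bounded and is $O(x^2)$ at zero, so $|\xi-\chi|\leq K\chi^2$. With \eqref{eq:D}, this gives $\nf(\lambda)\leq KH$, and Proposition~\ref{P:int} applies.

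The last assertion follows from (2), since a local optimizer has $\gf_w(\lopt)\geq0$.
\end{proof}

\section{Counterexamples}\label{S:6}
Our first example shows that both exceptions in Theorem~\ref{T:wealth} can occur in one market, at any two prescribed levels. It is a local counterpart of the borderline examples in \cite[Section~5]{KS99}.

\begin{example}
Let $U'$ be the inverse of the decreasing bijection $\iota(y)=\e^{1/y}-\e^y$ from $(0,\infty)$ onto $\R$. Then $U$ is smooth and $W=\R$. The conjugate $V(y)=\sup(U-y\id)$ has derivative $-\iota$, so l'H\^opital's rule gives
\[
V(y)\sim\e^y\quad(y\uparrow\infty),\qquad V(y)\sim y^2\e^{1/y}\quad(y\downarrow0).
\]
Fix $w_1<w_2$ and put $z_i=U'(w_i)$. Take pairwise disjoint intervals $T_n^-,T_n^+\subset[0,T]$, $n\geq1$, of positive length. Let $A$ be deterministic and continuous, with mass $n^{-2}\e^{-nz_1}$ on $T_n^-$, mass $\e^{-n/z_2}$ on $T_n^+$, and no mass elsewhere. Let $y_t$ equal $n$ on $T_n^-$, $1/n$ on $T_n^+$, and $1$ elsewhere. Then $(1+y)\sint A_T<\infty$.

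Let $N$ be a Poisson process with compensator $A$, and put $R=N-y\sint A$. Changing the compensator of $N$ to $y\sint A$ gives an equivalent martingale measure for $R$. For $w\in\R$ and $z=U'(w)$, we have $\gf_w(\lambda)=g_w(\lambda)-y\lambda$. The unique maximizer and the maximum are
\[
\lopt=\iota(yz)-w,\qquad G_w=\frac{V(yz)-U(w)}{z}+wy.
\]
Therefore $w\in S$ if and only if
\[
\sum_nn^{-2}\e^{n(z-z_1)}+\sum_nn^{-2}\e^{n(1/z-1/z_2)}<\infty,
\]
which means that $S=[w_1,w_2]$. Next, $b^\chi(\lopt)=\chi(\lopt)-y\lopt$, so (ii) requires $(y|\lopt|)\sint A_T<\infty$. For $w=w_1$, the contribution of $T_n^-$ to this integral is asymptotic to $1/n$. For $w=w_2$, the same is true of $T_n^+$. Thus (i) holds and (ii) fails at both $w_1$ and $w_2$.
\end{example}

The second example shows that boundedness of $\kappa$ cannot replace condition (a) in Theorem~\ref{T:main}. In fact, $\kappa$ does not determine whether (a) holds.

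\begin{example}
Let $\widetilde g$ be deterministic and time-constant with $\widetilde g''(0)<0$, and suppose that it violates RAE. Take distinct times $t_n\in(0,T]$ and constants $\eta_n\geq1$. Let $g_{t_n}=\eta_n\widetilde g$, and let $g_t=1-\e^{-\id}$ at all other times. Then $\kappa_{t_n}=\infty$ for all $n$, whatever the $\eta_n$. We claim that the conditions of Theorem~\ref{T:main} hold if and only if $\sum_n1/\eta_n<\infty$.

We have $\rho_{t_n}(C)=\widetilde\rho(C\eta_n)$, and for large $C$ the defect vanishes at all other times. So it suffices to show that $\widetilde\rho(C)$ lies between two positive multiples of $1/C$ for large $C$. The expression in \eqref{eq:rho} equals
\[
f_\sigma-C\widetilde h+C(m-1)\widetilde k.
\]
For $m=1$, it is at most $|\chi|-(cC-1)\chi^2\leq1/(4cC-4)$, by \eqref{eq:hlower}. This is the upper bound.

Suppose that $(\mathrm{RAE}_+)$ fails. Then $\widetilde k/\widetilde h$ is unbounded at $+\infty$, so the supremum is infinite for $m>1$. For $m\leq1$, $\sigma=-1$, and $x<0$ close to zero, the expression is at least $|x|-CMx^2$ for some constant $M$. Taking $|x|=1/(2CM)$ gives $\widetilde\rho(C)\geq1/(4CM)$. If $(\mathrm{RAE}_-)$ fails instead, then the supremum is infinite for $m<1$, and the same argument applies to $m\geq1$ with $\sigma=1$ and $x>0$.
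\end{example}

\appendix
\section{Sums along predictable times}
\begin{lemma}\label{L:times}
Let $H^n$, $n\geq1$, be non-negative predictable processes. There are predictable times $\tau_j$ with values in $(0,T]\cup\{\infty\}$ and disjoint graphs such that, almost surely,
\[
\sum_jH^n_{\tau_j}\ind{\tau_j\leq T}=\sum_{0<t\leq T}H^n_t,\qquad n\geq1.
\]
\end{lemma}
\begin{proof}
Consider the sets $\Theta\subset\Omega\times(0,T]$ that are countable unions of graphs of predictable times. The graphs can always be taken disjoint, so $\Sigma^n(\Theta)=\sum_tH^n_t\ind{\Theta}(t)$ is a random variable. The functional $\Theta\mapsto\sum_n2^{-n}\E[\exp(-\Sigma^n(\Theta))]$ is non-increasing, and its domain is closed under countable unions. It therefore has a minimizer $\Theta$.

Suppose that for some $n$, with positive probability, $\Sigma^n(\Theta)<\infty$ and $H^n_t>0$ at some $t\in(0,T]$ outside $\Theta$. By the predictable section theorem \cite[I.2.14]{JS}, some predictable time has its graph in $(\{H^n>0\}\setminus\Theta)\cap(\Omega\times(0,T])$ and is finite on a non-null part of that event. Adding its graph to $\Theta$ strictly lowers the functional, which is a contradiction. Hence, almost surely, either $\Sigma^n(\Theta)=\infty$ or $H^n$ vanishes on $(0,T]$ outside $\Theta$. In both cases the two sums agree.
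\end{proof}

\section{Markets with prescribed optimal returns}
\begin{lemma}\label{L:market}
Let $\tau_j$, $j\geq1$, be predictable times with values in $(0,T]\cup\{\infty\}$ and disjoint graphs. Let $\pi_j$ be calibrated for $g_{\tau_j}$, with $\F_{\tau_j-}$-measurable atoms and weights, and equal to $\delta_0$ on $\{\tau_j=\infty\}$. Then some extension carries a real-valued INA semimartingale $R$, of total variation at most $1$ and with $\gf<\infty$, and a local optimizer $\lopt$ such that
\begin{equation}\label{eq:market}
\gf(\lopt)\sint A_T=\sum_ju(\pi_j),\qquad\nf(\lopt)\sint A_T=\sum_jv(\pi_j).
\end{equation}
If any local optimizer integrates $R$, then so does $\lopt$. If all $\tau_j$ and $\pi_j$ are deterministic, then $R$ has independent increments.
\end{lemma}
\begin{proof}
Adjoin independent uniform random variables $\vartheta_j$, independent of $\F$. Let $(\widetilde\F_t)$ be the usual augmentation of $\mathscr G_t=\F_t\vee\sigma(\vartheta_j\ind{\tau_j\leq t}:j\geq1)$. By independence, $\mathbb F$-martingales remain martingales. Let $X_j$ be the quantile of $\pi_j$ at level $\vartheta_j$, and put
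\[
a_j=\frac{2^{-j}}{1+\max\{|x|:\pi_j(\{x\})>0\}},\qquad R_t=\sum_ja_jX_j\ind{\tau_j\leq t},\qquad A_t=\sum_j2^{-j}\ind{\tau_j\leq t}.
\]
Then $R$ is adapted and has total variation at most $1$. It has independent increments in the deterministic case.

Let $\mathscr H_j$ be the completion of $\F\vee\sigma(\vartheta_i:i\neq j)$. For $E\in\mathscr G_s$, we have $E\cap\{s<\tau_j\}\in\mathscr H_j$. Letting $s\downarrow t$ gives $E\cap\{t<\tau_j\}\in\mathscr H_j$ for $E\in\widetilde\F_t$. Since $\tau_j>0$, it follows that $\widetilde\F_{\tau_j-}\subset\mathscr H_j$. Hence $\vartheta_j$ is independent of $\widetilde\F_{\tau_j-}$, and $\pi_j$ is the conditional law of $X_j$ given $\widetilde\F_{\tau_j-}$. The characteristics of $R$ are therefore carried by the graphs of the $\tau_j$, and
\[
b^\xi_{\tau_j}(\lambda)\Delta A_{\tau_j}=\int\xi(\lambda a_jx)\pi_j(\dd x).
\]
The same formula holds for $\gf$, with $\xi=g_{\tau_j}$. Thus $R$ is INA and $\gf<\infty$.

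Define the predictable process $\lopt$ to be $1/a_j$ at $\tau_j$ on $\{\pi_j\neq\delta_0\}$, and zero elsewhere. Calibration shows that $\lopt$ is a local optimizer, and \eqref{eq:market} follows. Calibration also shows that every local optimizer $\lambda$ satisfies $\lambda\geq\lopt$ on $\{\lopt>0\}$, $(\P\times A)$-almost everywhere. So $\lopt$ is a bounded predictable multiple of $\lambda$, and it integrates $R$ whenever $\lambda$ does.
\end{proof}

\end{document}
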